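\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}

\newcommand{\mH}{\mathcal{H}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximating the Convergence Rate of the Adversarial Averaging Game under State Feedback Is EXPTIME-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the game of Khanafer, Touri, and Ba\c{s}ar, in which an adversary breaks links of a continuous-time averaging network while a designer strengthens links. The initial state is given, and both players observe the current state. We prove that it is EXPTIME-hard to approximate the convergence rate under optimal play within a factor $n^c$, where $n$ is the number of nodes and $c>0$ is a constant. This rules out polynomial-time algorithms without any complexity assumption. We also prove that, for a constant kernel and polynomially bounded data, approximating the finite-horizon value within a factor $n^c$ is PSPACE-complete. Both lower bounds hold for either order of play, when each player controls a single link at a time and the link weights take only two values. The proofs show that an averaging network can enforce the rules of a Boolean game, even though the players may act on any link at any time.
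\end{abstract}

\section{Introduction}
In distributed averaging, each node of a network moves its value toward those of its neighbors until all nodes agree \cite{OM}. Many algorithms for estimation, optimization, and coordination can only run as fast as this process. It is therefore important to know how much an attack on the links can slow it down, and how well the network can be defended.

Khanafer, Touri, and Ba\c{s}ar \cite{KTB} posed this question as a zero-sum game. At every instant an adversary breaks at most $\ell$ links, and a designer raises the weights of at most $\ell$ links. They noted that exhaustive search takes exponential time, and they proposed to rank the links by potential-theoretic quantities instead; see also \cite{KB}. Etesami \cite{Ete} later gave a counterexample to the claimed solution of the adversary's problem. He also showed that a discrete-time variant, in which the links are removed once and there is no designer, is strongly NP-hard and, under the exponential time hypothesis, hard to approximate. These results need a growing budget, since for fixed $\ell$ that variant is solved by enumeration. They do not determine the difficulty of the dynamic game.

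Lower bounds are known for richer models. Stability of continuous-time switched linear systems is NP-hard \cite{GO}. Growth-rate games with general matrices in discrete time lead to undecidable problems \cite{Asa}, and their approximation is studied in \cite{AGMM}. Pursuit among polyhedral obstacles is hard for exponential time \cite{RT}. The averaging game, however, has no discrete turns and no obstacles. Its matrices are symmetric, its flow is nonexpansive, and no link is protected from either player. This leads to our question: \emph{does this structure allow the game to be solved efficiently, at least approximately and for small budgets?}

We answer in the negative. Our contributions concern a given initial state and players who observe the state, and they hold for both orders of play.
\begin{itemize}
\item Approximating the convergence rate within a factor $n^c$ is EXPTIME-hard, even for $\ell=1$ on networks that the adversary cannot disconnect (Theorem~\ref{thm:rate}). For an exponential kernel and a horizon written in binary, the same holds for the cost of \cite{KTB} and the factor $2^{2^n}$ (Corollary~\ref{cor:cost}).
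\item For a constant kernel and polynomially bounded data, approximating the value within a factor $n^c$ is PSPACE-complete, again already for $\ell=1$ (Theorem~\ref{thm:pspace}).
\item Both results rest on a construction that makes an averaging network follow a prescribed controlled linear system, of a form specified below, with a relative error that stays small for all time (Proposition~\ref{prop:real}).
\end{itemize}
We borrow games on Boolean formulas from \cite{CKS,SC}, the general idea of simulating alternation in a continuous game from \cite{RT}, Kron reduction from circuit theory \cite{DB}, and extremal aiming from \cite{KS}.

Section~\ref{sec:prob} describes the game. Section~\ref{sec:red} shows how to play a Boolean game on a network. Sections~\ref{sec:rate} and \ref{sec:val} prove the two theorems, and Section~\ref{sec:conc} concludes. The Appendix proves Proposition~\ref{prop:real} through two lemmas.

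\emph{Notation}: We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, $\be_i$ for a coordinate vector, and $t_+=\max(t,0)$. In an estimate, $\pm\delta$ stands for a term whose maximum norm is at most $\delta$. Differential relations hold almost everywhere.

\section{Problem Description}\label{sec:prob}
Take a connected undirected graph with $n$ nodes and link weights $a_e>0$. The adversary chooses $u_e(t)\in\{0,1\}$ and the designer chooses $v_e(t)\in[0,b]$. Each control is measurable and has at most $\ell$ nonzero entries at any time. The state obeys
\[
\dot x=A(u,v)x,\qquad x(0)=x_0,
\]
where $-A(u,v)$ is the Laplacian with weights $(a_e+v_e)(1-u_e)$. Let $\bar x=\one\one^Tx_0/n$. Both $|x-\bar x|$ and $\|x-\bar x\|$ are nonincreasing. For a positive kernel $k$, the cost and the convergence rate are
\begin{align*}
J(u,v)&=\int_0^Tk(t)\,|x(t)-\bar x|^2dt,\\
\rho(u,v)&=\liminf_{t\to\infty}-\tfrac1t\log|x(t)-\bar x|.
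\end{align*}
The designer wants a small $J$ or a large $\rho$, and the adversary wants the opposite. We adopt the information assumption of \cite{KTB}.

\begin{assumption}
Both players know the data of the game and observe the state $x(t)$.
\end{assumption}

In the max--min problem the adversary acts first at each instant, and in the min--max problem the designer does. We formalize this as in \cite{EK}. A strategy of the second player is a nonanticipative map from the controls of the first player to his own. The two values are
\[
\underline V=\inf_{\mathsf v}\sup_uJ(u,\mathsf v[u]),\qquad
\overline V=\sup_{\mathsf u}\inf_vJ(\mathsf u[v],v).
\]
The two \emph{optimal rates} are defined in the same way, with $-\rho$ as the cost.

\begin{remark}\label{rem:sampled}
\emph{(Sampled Strategies)} A \emph{sampled strategy} observes the state at times $0,\Delta,2\Delta,\ldots$, chooses an action from the observations so far, and holds it for one period. It is nonanticipative. By induction on the periods, it also generates a play against every nonanticipative strategy of the opponent. Hence a bound that it guarantees against all opposing controls applies to both orders of play. Our lower bounds use only such strategies.
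\end{remark}

\section{A Boolean Game on an Averaging Network}\label{sec:red}
Throughout this section $\ell=1$.

\subsection{Programming a Network}
A \emph{program} consists of the following rational data:
\begin{itemize}
\item numbers $\lambda>0$ and $\nu\in(0,1/8]$, and initial values $y_0\in\mathbb R^r$ of $r$ \emph{registers};
\item finite sets $\mM_a,\mM_d\subset\mathbb R^r$ of \emph{moves} for the adversary and the designer;
\item for each of $p$ \emph{probes} $j$, a finite list $\mH_j$ of affine functions $h(y)=h_0+h_1^Ty$.
\end{itemize}
We write $h(s,Y)=h_0s+h_1^TY$. The \emph{size} of the program is its bit length plus $1/\nu$ plus the magnitudes of all its numbers.

\begin{proposition}\label{prop:real}
Given a program and $\eps\in(0,1)$, one can construct a $2$-edge-connected network with $n\ge1/\eps$ nodes, an integer $b$, weights in $\{1,b^2\}$, an integer vector $x_0$, and an integer time unit $\Theta$ with the following properties.

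Every move, every pair $(j,h)$ with $h\in\mH_j$, and every probe $j$ has its own link. The link of a probe is called its \emph{anchor}. There is a linear function $\xi=(s,Y,\Pi)\in\mathbb R\times\mathbb R^r\times\mathbb R^p$ of $x-\bar x$ with $\xi(0)=(1,y_0,0)\pm\eps$. In every play, $\|\xi\|$ is within a polynomial factor of $|x-\bar x|$. With time measured in units of $\Theta$, and up to errors $\pm\eps\|\xi\|$,
\begin{equation}\label{eq:prog}
\begin{aligned}
\dot s&=-s,\\
\dot Y&=-(1+\lambda)Y+s\Big(\sum_{f\in\mM_a}u_ff+\sum_{f\in\mM_d}\omega_ff\Big),\\
\dot\Pi_j&=-g_j\Pi_j-s+\sum_{h\in\mH_j}\omega_{j,h}\big(h(s,Y)-\nu\Pi_j\big).
\end{aligned}
\end{equation}
Here $\omega_e=v_e(1-u_e)/b$. The bounded function $g_j(t)$ is zero when the anchor of $j$ is broken and is at least $1/\eps$ otherwise.

In a second version, one leaf per probe is attached to the $2$-edge-connected network. There is then a rational $\theta>0$, and in every play a time $t^\star\in(0,\infty]$, such that:
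\begin{itemize}
\item[(a)] the statements about $\xi$ hold on $[0,t^\star)$;
\item[(b)] on $[0,t^\star)$, the entry of $x-\bar x$ at the neighbor of leaf $j$ is $\theta(\Pi_j\pm\eps\|\xi\|)$, and so is the entry at the leaf until its link is first broken;
\item[(c)] if $t^\star<\infty$, then the link of some leaf was broken before $t^\star$, and $\|x(t^\star)-\bar x\|$ is attained at a leaf.
\end{itemize}
The running time, the numbers constructed, and $1/\theta$ are polynomially bounded in the size of the program and $1/\eps$.
\end{proposition}

The proof is in the Appendix. The mode $s$ serves as a power supply for the rest of the system. A probe whose anchor is broken decays much more slowly than $s$. To preserve fast convergence, the designer must keep it near zero against the drift $-s$, and for this some function in its list must be positive. The adversary can test any probe at any time. Each list therefore acts as a disjunction of linear inequalities that the designer must keep true.

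\subsection{The Boolean Game and Its Program}
A \emph{Boolean game} has positions $q\in\{-1,1\}^d$, an initial position $q^0$, and two formulas $\Phi_0(q,q')$, $\Phi_1(q,q')$ in conjunctive normal form. In each round the adversary names $\kappa\in\{0,1\}$. The designer must move to a position $q'$ satisfying $\Phi_\kappa(q,q')$, and he loses if there is none. Let $\mW$ be the set of positions from which he can play forever. From any other position the adversary wins within $2^d$ rounds.

Alternating polynomial space equals EXPTIME, and alternating polynomial time equals PSPACE \cite{CKS}. Take an alternating machine with binary branching that halts on every branch. Let a position encode a configuration, together with auxiliary bits for the gates of a circuit that checks a transition. Let $\Phi_\kappa$ allow the $\kappa$-th successor of a universal configuration, any successor of an existential one, a loop at an accepting one, and nothing at a rejecting one. This gives two standard facts.
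\begin{itemize}
\item[(F1)] Deciding whether $q^0\in\mW$ is EXPTIME-hard.
\item[(F2)] It is PSPACE-hard under the promise that the adversary, if he wins, wins within $R$ rounds, where $R$ is given in unary.
\end{itemize}

We make one harmless modification. Add a bit $q_1$ that is false in $q^0$, append the literal $q_1$ to every clause, and add the clause $q_1\vee\neg q_1'$ to both formulas. The winner is unchanged. A position with $q_1$ true can be followed by any position, so it lies in $\mW$. Let $\Phi_2(q,q')$ be a conjunctive normal form of $q=q'$. Then, for every $\kappa\in\{0,1,2\}$ and $q\in\mW$,
\begin{equation}\label{eq:both}
\exists\,q',q''\in\mW:\quad\Phi_\kappa(q,q')\ \text{ and }\ \Phi_\kappa(q'',q).
\end{equation}

We now define the program. The adversary owns five registers $\alpha=(\alpha_0,\alpha_1,\alpha_2,\alpha_\I,\alpha_\II)$ and has a move $\lambda\be_i$ for each of them. The designer owns two \emph{banks} $z^\I,z^\II\in\mathbb R^d$. For each of their $2d$ coordinates he has the moves $\lambda M\be_i$ and $-\lambda M\be_i$, where $M=1000d$. Initially $\alpha=\be_2$ and $z^\I=z^\II=q^0$. There are two kinds of probes.
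\begin{itemize}
\item \emph{Locks.} For each $\kappa\in\{0,1,2\}$, bank $\chi\in\{\I,\II\}$, and $i\le d$, there is a list consisting of
\[
100(0.97-\alpha_\kappa-\alpha_\chi),\ \ 10z^\chi_i-2,\ \ -10z^\chi_i-2,\ \ -6.
\]
\item \emph{Checks.} For each $\kappa\in\{0,1,2\}$ and each clause of $\Phi_\kappa$, there is a list consisting of $100(0.97-\alpha_\kappa)$, the constant $-6$, and one function per literal. This function is $10z-2$ for a positive literal and $-10z-2$ for a negative one. Here $z$ is $z_i^\I$ for the variable $q_i$ and $z_i^\II$ for $q_i'$.
\end{itemize}
We call the first function of each list its \emph{guard}.

The numbers $\lambda$ and $\nu$ will be chosen later. Put $B=M+1$ and $Q=1000B/\nu$, and let $\eta,\eps>0$ satisfy
\begin{equation}\label{eq:par}
(1+\lambda)p\eta\le10^{-4},\qquad 20Q^2\eps=\min(1,\lambda)\,\eta .
\end{equation}
Set $y=(\alpha,z)=Y/s$ and $P=\Pi/s$. As long as $\|y\|,\|P\|\le Q$, system \eqref{eq:prog} gives $\dot s/s=-1\pm\eta$ and, up to errors $\pm\min(1,\lambda)\eta/10$,
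\begin{equation}\label{eq:norm}
\begin{aligned}
\dot y&=-\lambda y+\sum_{f\in\mM_a}u_ff+\sum_{f\in\mM_d}\omega_ff,\\
\dot P_j&=(1-g_j)P_j-1+\sum_{h\in\mH_j}\omega_{j,h}\big(h(y)-\nu P_j\big).
\end{aligned}
\end{equation}
Let $S$ be the sum of the entries of $\alpha$. By the first equation, as long as $\|P\|\le Q$ we have
\begin{equation}\label{eq:box}
\|y\|\le B,\qquad\alpha_i\ge-\eta\ \text{ for all }i,\qquad S\le1+\eta .
\end{equation}
Every listed function also satisfies
\begin{equation}\label{eq:hbound}
|s|+|h(s,Y)|\le300B\max(|s|,\|Y\|/B).
\end{equation}

\subsection{The Strategy of the Designer}
The adversary need not follow any intended protocol. He may move $\alpha$ along any path, interleave moves with tests, or break the link that the designer is using. The next lemma covers all such behavior.

\begin{lemma}\label{lem:des}
If $q^0\in\mW$, the designer has a sampled strategy that keeps $\|P\|\le(p+2)\eta$ for as long as \eqref{eq:prog} holds.
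\end{lemma}

\begin{proof}
The designer stores two \emph{targets} $q^\I,q^\II\in\mW$ and a \emph{current index} $\kappa$ such that $\Phi_\kappa(q^\I,q^\II)$ holds. Initially both targets are $q^0$ and $\kappa=2$. For each of his $2d$ registers $z_i$, with target bit $q_i$, define the \emph{deficit} $\delta_i=S-q_iz_i$. Choose $\Delta\le\eta/4$ so small that no coordinate of $y$ or $P$ changes by more than $\eta/10$ in a period while $\|P\|\le Q$. At each sampling instant he applies the first rule that fits, always with full strength $b$.
\begin{itemize}
\item[1.] \emph{Probe period.} If some $|P_j|\ge2\eta$, he uses a link $(j,h)$. He takes $h=-6$ if $P_j>0$, and a function with $h(y)\ge6$ if $P_j<0$.
\item[2.] \emph{Register period.} If some $\delta_i\ge2\eta$, he moves $z_i$ in the direction $q_i$.
\item[3.] \emph{Review.} He idles for one period. If $\alpha_\kappa\ge0.55$ for some $\kappa\in\{0,1,2\}$ that is not current, he makes $\kappa$ current. In that case he picks the bank $\chi$ with the smaller $\alpha_\chi$ and \emph{resets} its target within $\mW$ so that $\Phi_\kappa(q^\I,q^\II)$ holds.
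\end{itemize}
A reset is possible by \eqref{eq:both}. By \eqref{eq:box}, at most one index has $\alpha_\kappa\ge0.55$. Time $0$ is a review without a reset. Since $z_i$ is pushed only when $q_iz_i\le1$, we always have $|z_i|\le1.1$.

Rule 1 requires that every list contain a function with value at least $6$. We prove this by induction on the sampling instants. It holds at time $0$. Assume that it holds at all sampling instants before the sampling instant $t$. The argument has three steps.

\emph{Step 1: the probes stay small.} Let $Z=\sum_j(|P_j|-\eta)_+$. While $\|P\|\le1/4$, a probe that the designer is not serving contributes at most $1.5$ to $\dot Z$ if its anchor is broken. Otherwise it contributes at most $0$, because $g_j\eta\ge20Q^2$.

In a probe period, the served probe keeps its sign and has $|P_j|>\eta$, and the chosen function keeps $|h|\ge5$. If the designer's link is intact, this probe contributes at most $1.5-5$, and at most one other anchor is broken. If his link is broken, then all anchors are intact and the served probe contributes at most $1.5-g_j\eta$. In both cases $\dot Z\le-2$.

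Any other period starts with $Z\le p\eta$. During it, $\dot Z\le2$ when an anchor is broken and $\dot Z\le0$ otherwise. Thus $Z\le p\eta+2\Delta$ and $\|P\|\le(p+2)\eta<1/4$ on $[0,t]$.

\emph{Step 2: the adversary makes little progress between reviews.} Let $t_0<t$ be the last review. Within $[t_0,t]$, let $\tau_p$ be the time spent in probe periods, $\tau_a$ the time during which the adversary plays a move, and $\tau$ the time in register periods during which the designer's link is intact. The adversary cannot break that link while he plays a move or breaks an anchor. Step 1 therefore gives $0\le Z(t)\le p\eta+2(\tau+\Delta)-2\tau_p$, and so
\[
\tau_a\le\Delta+\tau+\tau_p\le2\tau+p\eta .
\]
Let $D=\sum_i(\delta_i-\eta)_+$. After the possible reset at $t_0$ we have $D\le3d$. By \eqref{eq:norm}, a deficit above $\eta$ grows at rate at most $\lambda$ while the adversary plays a move, and it does not grow otherwise. In a register period the served deficit stays above $\eta$, and its rate is lower by $\lambda M$ while the link is intact. Hence
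\[
0\le D(t)\le3d+2d\lambda\tau_a-M\lambda\tau .
\]
The last two displays and \eqref{eq:par} give $\lambda\tau\le0.0031$ and $\lambda\tau_a\le0.007$. Consequently, no entry of $\alpha$ has increased by more than $0.01$ since $t_0$. Also, $\delta_i(t)\le0.01$ in every bank that was not reset at $t_0$. The same estimates hold between any two earlier consecutive reviews.

\emph{Step 3: every list is satisfied at time $t$.} Suppose that bank $\chi$ was reset at $t_0$ because of the index $\kappa$. At the preceding review $\alpha_\kappa$ was below $0.55$, since otherwise $\kappa$ would already be current. Thus $0.55\le\alpha_\kappa(t_0)\le0.56$. By \eqref{eq:box}, at time $t_0$ each of $\alpha_0,\alpha_1,\alpha_2$ is at most $0.56$ and $\alpha_\chi\le0.23$. By Step 2, the guards of all checks and of all locks of bank $\chi$ are at least $6$ at time $t$.

Now take a list whose guard is below $6$ at time $t$. Then $S\ge0.9$, so $10q_iz_i-2\ge6$ in every bank that was not reset at $t_0$. If the list is a lock, its bank was not reset, and we are done. If it is a check of $\Phi_\kappa$, then no reset took place and $\alpha_\kappa(t_0)\ge0.9$, so $\kappa$ is current. The targets satisfy a literal of the clause, and the function of that literal is at least $6$. This completes the induction.
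\end{proof}

\subsection{The Strategy of the Adversary}
Put $t_1=1/(30\lambda M)$. By \eqref{eq:norm} and \eqref{eq:box}, every listed function changes by at most $1$ in time $t_1$.

\begin{lemma}\label{lem:adv}
Suppose that the adversary wins the Boolean game within $R$ rounds. Then he has a sampled strategy that plays only moves until, at some time no later than $40R/\lambda+t_1$, it breaks the anchor of a probe $j$ and keeps it broken. At that time $\|P\|\le\eta$. For the next $t_1$ time units, or until $P_j=-Q$ if this is earlier, we have $\dot P_j\le-3/4$ and $|P_{j'}|\le\eta$ for $j'\ne j$.
\end{lemma}

\begin{proof}
By \eqref{eq:norm} and \eqref{eq:hbound}, a probe whose anchor has never been broken satisfies $|P_j|\le\eta$. The adversary samples with period $t_1$. As soon as he sees a list $\mH_j$ whose functions are all at most $-1$, he breaks its anchor. These functions remain nonpositive for time $t_1$, so \eqref{eq:norm} gives $\dot P_j\le-3/4$. It remains to force, by time $40R/\lambda$, a moment at which all functions of some list are at most $-2$. Suppose that there is no such moment under the following play.

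At the start of a round, the adversary reads $q=\operatorname{sign}z^\I$ and takes the index $\kappa$ prescribed by his winning strategy. He then plays the moves of $\alpha_\I,\alpha_\kappa,\alpha_\II,\alpha_2$ in this order, each for time $10/\lambda$. At the end of each of these four legs, the corresponding register is at least $0.999$. During a leg, the sum $\Sigma$ of the registers of this leg and the preceding one obeys $\dot\Sigma=\lambda(1-\Sigma)\pm\lambda\eta$, so it stays above $0.99$. For the very first leg, the preceding register is $\alpha_2$.

During the first two legs, every coordinate of $z^\I$ thus has a lock whose guard is at most $-2$. By our supposition the coordinate cannot vanish, so $\operatorname{sign}z^\I$ remains $q$. Likewise $q'=\operatorname{sign}z^\II$ is well defined and constant during the last two legs, endpoints included. At the end of the second leg, the checks of $\Phi_\kappa$ have guards at most $-2$. Every clause then has a literal whose function exceeds $-2$, which means that $\Phi_\kappa(q,q')$ holds. At the end of the fourth leg, the checks of $\Phi_2$ give $\operatorname{sign}z^\I=q'$ in the same way.

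The designer has thus made a legal move in each of $R$ rounds against a strategy that wins within $R$ rounds. This is a contradiction.
\end{proof}

\section{Complexity of the Convergence Rate}\label{sec:rate}
We first take $\lambda$ small, so that a violated list stays violated long enough for its probe to escape for good.

\begin{theorem}\label{thm:rate}
There are constants $c,c'>0$ for which the following problem is EXPTIME-hard. The input is a $2$-edge-connected network with $\ell=1$ and weights in $\{1,b^2\}$, an initial state $x_0$, and a number $\sigma>0$, where $b$, $1/\sigma$, and the entries of $x_0$ are integers of magnitude at most $n^{c'}$. One must distinguish two cases:
\begin{itemize}
\item[(i)] a sampled strategy of the designer guarantees $|x(t)-\bar x|\le n^{c'}e^{-\sigma t}$ for all $t\ge0$;
\item[(ii)] a sampled strategy of the adversary guarantees $|x(t)-\bar x|\ge\exp(-2^n-\sigma t/n^c)$ for all $t\ge0$.
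\end{itemize}
In particular, for either order of play, no polynomial-time algorithm distinguishes an optimal rate of at least $\sigma$ from one of at most $\sigma/n^c$.
\end{theorem}

\begin{proof}
We reduce from (F1). Let $G$ be the length of the Boolean game, which we may assume is large. Choose $\nu=1/(4G)$ and $\lambda=1/(60MQ)$, so that $t_1=2Q$. Take equality in \eqref{eq:par}, apply Proposition~\ref{prop:real} without leaves, and set $\sigma=1/(2\Theta)$. All data are polynomially bounded in $G$, and $n\ge G\ge n^c$ for an absolute constant $c>0$. In the rest of the proof, time is measured in units of $\Theta$.

If $q^0\in\mW$, Lemma~\ref{lem:des} gives $\|\xi\|\le Bs\le2Be^{-t/2}$ for all $t$. This is case (i).

Otherwise, apply Lemma~\ref{lem:adv} with $R=2^d$. Since $t_1=2Q$, some probe reaches $P_j=-Q$ at a time $t_2\le40R/\lambda+2t_1$. The adversary keeps its anchor broken forever. Define
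\[
W=\max\Big(|s|,\ \|Y\|/B,\ \max_{j'\ne j}|\Pi_{j'}|\Big),
\]
so that $W/|\Pi_j|=1/Q$ at time $t_2$. While $W/|\Pi_j|\le2/Q$ we have $\|\xi\|=|\Pi_j|$, and \eqref{eq:prog} and \eqref{eq:hbound} give
\begin{align*}
\tfrac{d}{dt}|\Pi_j|&\ge-(\nu+600B/Q+\eps)|\Pi_j|\ge-2\nu|\Pi_j|,\\
\dot W&\le-W+\eps|\Pi_j|.
\end{align*}
To verify the second inequality, consider the term that attains $W$. For a coordinate of $Y$, the moves add at most $\lambda M|s|/B\le\lambda W$, which the leak $\lambda$ absorbs. For another probe, use $g_{j'}\ge300B+1$. It follows that
\[
\frac{d}{dt}\frac{W}{|\Pi_j|}\le-(1-2\nu)\frac{W}{|\Pi_j|}+\eps .
\]
The right side is negative when the ratio lies in $[1/Q,2/Q]$, so the ratio never exceeds $1/Q$. Therefore
\[
|\Pi_j(t)|\ge s(t_2)e^{-2\nu t}\ge\tfrac12e^{-2t_2-2\nu t},\qquad t\ge t_2 .
\]
The resulting bound on $|x-\bar x|$ extends to $t\le t_2$ by monotonicity, after replacing $2t_2$ by $3t_2$. Since $n\ge2d$ and $1/\lambda$ is polynomial, $3t_2+O(\log n)\le2^n$. Since $2\nu/\Theta=\sigma/G$, we are in case (ii).

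The last assertion follows from Remark~\ref{rem:sampled} and from $\mathrm P\ne\mathrm{EXPTIME}$ \cite{HS}.
\end{proof}

\begin{corollary}\label{cor:cost}
Let $\ell=1$, let $k(t)=e^{\sigma t}$, and let $T$ be written in binary. Approximating either $\underline V$ or $\overline V$ within a factor $2^{2^n}$ is EXPTIME-hard.
\end{corollary}

\begin{proof}
Use the instances above with $T=4^n$. In case (i), $J\le n^{2c'}/\sigma$. In case (ii), the interval $[T-1,T]$ alone contributes at least $\exp(\sigma(T-1)/2-2^{n+1})\ge\exp(3^n)$ for large $n$.
\end{proof}

\begin{remark}
\emph{(Size of the Gap)} On a connected graph with at most $n$ nodes and weights at least $1$, the second Laplacian eigenvalue is at least $n^{-2}$. Every play on the networks of Theorem~\ref{thm:rate} therefore has a rate between $n^{-2}$ and a polynomial in $n$. The factor $n^c$ is thus optimal for these networks up to the value of the exponent.
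\end{remark}

\section{Complexity of the Finite-Horizon Values}\label{sec:val}
We now take $\lambda$ large, so that a short Boolean game ends before the power supply has decayed. The adversary stores its outcome by isolating a leaf.

\begin{theorem}\label{thm:pspace}
Let $k\equiv1$, and let the weights, $b$, $T$, and the entries of $x_0$ be integers written in unary. Let $V$ be either $\underline V$ or $\overline V$.
\begin{itemize}
\item[(i)] For any budget $\ell$ and any integer $K$ written in unary, $V$ can be computed within $1/K$ in polynomial space.
\item[(ii)] There is $c>0$ such that, given an integer $J_0\ge1$, it is PSPACE-complete to distinguish $V\le J_0$ from $V\ge n^cJ_0$. Hardness holds for $\ell=1$ and weights in $\{1,b^2\}$.
\end{itemize}
\end{theorem}

\begin{proof}
We subtract $\bar x$ from all states.

(i) Divide $[0,T]$ into periods of length $\Delta$. Consider the finite game in which, in each period, the first player announces an action, the second replies, and both actions are held. Restrict the entries of $v$ to $\{0,b\}$, and call the value $V_\Delta$. Let $\Lambda=2(\sum_ea_e+\ell b)$, which bounds the spectral norm of $A(u,v)$. We claim that
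\begin{equation}\label{eq:disc}
|V-V_\Delta|\le8\Lambda|x_0|^2T\sqrt{T\Delta}.
\end{equation}

We use extremal aiming \cite{KS}. A player runs a private copy of the finite game, with state $\tilde x$. In the copy he plays optimally and chooses the actions of his opponent himself. At the start of a period he forms the function
\[
\varphi(u,v)=(x-\tilde x)^TA(u,v)\tilde x .
\]
It is monotone in each $v_e$, in a direction that does not depend on $u$. Hence the extrema below are attained with $v_e\in\{0,b\}$.

If he acts first, he holds a real action that minimizes the maximum of $\varphi$ over the replies. In the copy, he lets the opponent reply by maximizing $\varphi$. If he acts second, he answers the real opponent at each instant by minimizing $\varphi$. In the copy, he lets the opponent lead with an action that maximizes the minimum of $\varphi$ over the replies. In both cases the real actions $(u,v)$ and the actions $(\tilde u,\tilde v)$ of the copy satisfy $\varphi(u,v)\le\varphi(\tilde u,\tilde v)$.

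Both states have norm at most $|x_0|$ and speed at most $\Lambda|x_0|$. Since $A(u,v)$ is negative semidefinite,
\begin{align*}
\tfrac12\tfrac{d}{dt}|x-\tilde x|^2&\le(x-\tilde x)^T\big(A(u,v)-A(\tilde u,\tilde v)\big)\tilde x\\
&\le\varphi(u,v)-\varphi(\tilde u,\tilde v)+8\Lambda^2|x_0|^2\Delta .
\end{align*}
Thus $|x-\tilde x|\le4\Lambda|x_0|\sqrt{T\Delta}$. Each player secures $V_\Delta$ up to the error in \eqref{eq:disc}, which proves the claim.

Polynomially many periods therefore give accuracy $1/(2K)$. The cost of a complete play can be computed within $1/(2K)$ in polynomial time. A depth-first evaluation of the game tree uses polynomial space.

(ii) Membership follows from (i). For hardness we reduce from (F2), and let $G$ be the length of the input. Choose
\[
\nu=\tfrac18,\qquad\lambda=50R,\qquad\eta=\frac{t_1}{10^4p^2G},
\]
take $\eps$ from \eqref{eq:par}, and apply Proposition~\ref{prop:real} with leaves. Put $E=10^{-4}\theta^2t_1^2T$. Choose a polynomially bounded $T\ge2\Theta$ such that $E/G\ge2n^2|x_0|^2+1$, and set $J_0=\lceil E/G\rceil$.

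Suppose that $q^0\in\mW$ and that the designer follows Lemma~\ref{lem:des}. The value of a leaf is a convex combination of its initial value and the past values of its neighbor. By (b), all leaves are bounded by $8p\eta\theta$ up to time $t^\star$. By (c) and the monotonicity of $\|x\|$, this bound persists afterwards.

The remaining $n'\ge p$ nodes stay connected under every attack. Their squared deviations from their own mean $m$ therefore sum to at most $-n^2x^TAx$. Since $\one^Tx=0$, the quantity $n'm^2$ is at most the sum of the squared leaf values. Using $\int_0^T-x^TAx\,dt\le|x_0|^2/2$, we obtain
\[
J\le n^2|x_0|^2+2p(8p\eta\theta)^2T\le E/G\le J_0 .
\]

Suppose that $q^0\notin\mW$. The adversary follows Lemma~\ref{lem:adv} and keeps the anchor broken for $t_1$ time units. This is too short for $P_j$ to reach $-Q$, because $|\dot P_j|\le2Q$. At the end, less than one unit $\Theta$ has elapsed, $s\ge1/10$, and $P_j\le-t_1/2$. By (b) and (c), leaf $j$ has magnitude at least $\theta t_1/50$. The adversary now breaks the link of this leaf for the rest of the game, which freezes its value. Hence
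\[
J\ge\tfrac T2(\theta t_1/50)^2=2E\ge GJ_0 .
\]
Since $n$ is polynomial in $G$, Remark~\ref{rem:sampled} completes the proof.
\end{proof}

\begin{remark}
\emph{(Efficient Strategies)} Suppose that both players had polynomial-time rules for choosing their actions from the instance and the preceding actions, on a common grid of polynomially many instants. Suppose also that each rule guaranteed $V$ within a factor $n^{c/3}$. Playing the rules against each other would solve the problem in Theorem~\ref{thm:pspace}(ii). Unless $\mathrm P=\mathrm{PSPACE}$, the ranking rules of \cite{KTB} therefore cannot be repaired in this form by any other efficiently computable score.
\end{remark}

\section{Conclusion}\label{sec:conc}
We have shown that the competition between a designer and an adversary can simulate alternating computation, even when each of them controls one link. With state feedback and a given initial state, approximating the optimal convergence rate is EXPTIME-hard. With a constant kernel and polynomially bounded data, approximating the finite-horizon value is PSPACE-complete. We have not proved a matching upper bound for the rate. Our lower bounds also do not cover the open-loop formulation of \cite{KB} or the worst case over initial states.

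\appendix
We first build networks that behave like smaller networks whose nodes have masses and most of whose links are out of the players' reach.

Consider \emph{cells} $i$ with masses $m_i>0$, the Laplacian $\mathsf K$ of a connected graph on the cells with conductances $c_{ij}$, and an initial vector $X^0\ne0$ with $\sum_im_iX^0_i=0$. Put $\mathsf M=\operatorname{diag}(m_i)$. Consider also an integer $b\ge2$ and a set of \emph{gates} $e$. Each gate is \emph{light} ($a_e=1$) or \emph{heavy} ($a_e=b^2$), and has a vector $\beta_e$ indexed by the cells. Put $w_e=b^{-3}(a_e+v_e)(1-u_e)\le2/b$.

A network \emph{realizes} these data with accuracy $(\eps,\zeta)$ if the following holds for $\ell=1$. It is $2$-edge-connected, apart from optional leaves assigned to prescribed cells. It has a link of weight $a_e$ for each gate, and all its other weights are $1$. There is a linear function $X$ of $x-\bar x$ with $\sum_im_iX_i=0$ and $X(0)=X^0\pm\eps$. In every play there is a time $t^\star$, satisfying (c) of Proposition~\ref{prop:real}, before which:
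\begin{itemize}
\item $\|X\|/2\le\|x-\bar x\|\le5\|X\|$;
\item in a fixed time unit $\Theta$, and for some $|\zeta_e(t)|\le\zeta$,
\begin{equation}\label{eq:coarse}
\mathsf M\dot X=-\mathsf KX-\sum_e(1+\zeta_e)w_e\beta_e\beta_e^TX\pm\eps\|X\|;
\end{equation}
\item the entry of $x-\bar x$ at the neighbor of a leaf of cell $i$ is $X_i\pm\eps\|X\|$, and so is the entry at the leaf until its link is first broken.
\end{itemize}
Without leaves, $t^\star=\infty$. In the two lemmas, ``polynomial'' refers to the numbers of cells and gates and to $b$, $m_i^{\pm1}$, $c_{ij}$, $\|X^0\|^{\pm1}$, and $1/\eps$. The data are needed only to inverse polynomial precision.

\begin{lemma}\label{lem:cells}
If every $\beta_e$ has the form $\be_i-\be_j$, a realization with accuracy $(\eps,0)$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
We choose a large integer $L$ and then a much larger multiple $N$ of $b^3$. Let $C$ denote polynomial bounds in the data, and $C_L$ polynomial bounds in the data and $L$.

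Replace cell $i$ by a clique of $n_i=m_iN\pm1$ nodes. If $c_{ij}>0$, join cliques $i$ and $j$ by $b^3c_{ij}L+3\pm1$ disjoint paths of $L$ links each. Add a link between the appropriate cliques for each gate, and attach the leaves. Use a different clique node for every attachment. Without its leaves, this graph is $2$-edge-connected. Start clique $i$ and its leaves at $X^0_i$, rounded to a multiple of $1/N$, and start the path interiors at $0$.

We subtract $\bar x$ from $x$ and work in the original time. Let $\psi_i$ equal $1$ on clique $i$ and its leaves, equal $0$ on the other cliques and leaves, and be linear along the paths. Define $X_i=\psi_i^Tx/(m_iN)$. Then $\sum_im_iX_i=0$, and $X_i$ differs from the mean of clique $i$ by at most $C_L\|x\|/N$.

In $\psi_i^T\dot x$, the contributions of the links of an undisturbed path telescope. Breaking or strengthening one of these links changes the sum by at most $2b\|x\|/L$. Hence
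\begin{multline}\label{eq:flux}
m_iN\dot X_i=-\sum_{\text{paths}}\frac{x'-x''}{L}\\
-\sum_{\text{gates}}b^3w_e(x'-x'')\pm\frac{4b\|x\|}{L}.
\end{multline}
The sums run over the paths and gates that leave clique $i$, with $x'$ the value at the end in that clique and $x''$ the value at the other end. In particular, $\|\dot X\|\le C\|x\|/N$.

Let $t^\star$ be the first time at which a leaf reaches magnitude $2\|X\|$. Take $t<t^\star$ and suppose that $\|x\|\le4\|X\|$ on $[0,t]$. Then
\begin{equation}\label{eq:past}
\|X(t')\|\le e^{C(t-t')/N}\|X(t)\|,\qquad t'\le t .
\end{equation}
The deviation of a node of clique $i$ from the clique mean decays at rate $n_i$, under a forcing of at most $C\|x\|$. By \eqref{eq:past}, every node of this clique equals $X_i\pm C_L\|X\|/N$ at time $t$. A leaf whose link has never been broken relaxes to its neighbor at a rate in $[1,1+b]$, so it obeys the same estimate.

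Next consider the interior of a path on $[t-L^3,t]$. Write its state as the sum of a solution with zero initial values and a solution with zero boundary values. By the maximum principle and \eqref{eq:past}, the first is at most $1.2\|X(t)\|$ for large $N$. Whichever link is broken, each interior node stays joined to an end by at most $L$ links of weight at least $1$. The Dirichlet form is thus at least $L^{-2}$ times the squared Euclidean norm. So the second solution is at most
\[
\sqrt L\,e^{-L}\|x(t-L^3)\|\le\|X(t)\|/2 .
\]
If $t<L^3$, we use $\|x(t)\|\le\|x(0)\|\le2\|X(t)\|$ instead.

In all cases $\|x(t)\|\le2\|X(t)\|$. Since $x$ never vanishes, continuity shows that the supposition holds on all of $[0,t^\star)$. This also proves (c).

Finally, set $\Theta=N/b^3$ and substitute the estimate for the clique nodes into \eqref{eq:flux}. We obtain \eqref{eq:coarse} with $\zeta_e=0$ and an error of at most $(C/L+C_L/N)\|X\|$. Polynomially large $L$ and $N$ make all errors as small as required.
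\end{proof}

\begin{lemma}\label{lem:term}
Let there be $n_g$ gates and a set of $n_c$ \emph{core} cells, any two of which have conductance at least $1/(2n_c)$. Suppose that $\beta_e=\pi_e^+-\pi_e^-$, where each $\pi_e^\pm$ is a probability vector supported on the core or on a single cell. If $b\ge200n_cn_g$, a realization with accuracy $(\eps,32n_cn_g/b)$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Put $\Gamma=1/(8n_cn_g)$. For each of the vectors $\pi=\pi_e^\pm$, add a \emph{terminal} cell of small mass $\vartheta$, joined to each cell $i$ with conductance $\Gamma\pi_i$. Place gate $e$ between its two terminals. Decrease each $c_{ij}$, $i\ne j$, by $\sum_\pi\Gamma\pi_i\pi_j\le1/(4n_c)$. This affects only the core and keeps its conductances positive. Start each terminal at $\pi^TX^0$, and then subtract the weighted mean from all cells. Apply Lemma~\ref{lem:cells} with accuracy $(\vartheta,0)$.

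Let $X$ denote the vector of the original cells, $U_\pi$ the value of a terminal, and $I_e=w_e(U_{\pi_e^+}-U_{\pi_e^-})$. Let $C$ denote polynomial bounds that do not depend on $\vartheta$. While all terminals are bounded by $2\|X\|$, we have $\|\dot X\|\le C\|X\|$. The offset $o_e^+=U_{\pi_e^+}-(\pi_e^+)^TX$ then obeys
\[
\vartheta\dot o_e^+=-\Gamma o_e^+-I_e\pm C\vartheta\|X\|,
\]
and $o_e^-$ obeys the same equation with $+I_e$. The offsets start at $\pm C\vartheta$, and $|I_e|\le8\|X\|/b$. For small $\vartheta$, variation of constants bounds the offsets by $\|X\|/2$, so the bound on the terminals persists.

The difference $o_e=o_e^+-o_e^-$ satisfies
\[
\vartheta\dot o_e=-(\Gamma+2w_e)o_e-2w_e\beta_e^TX\pm C\vartheta\|X\| .
\]
Apply variation of constants again, using $\|X(t')-X(t)\|\le(e^{C(t-t')}-1)\|X(t)\|$ for $t'\le t$. This gives
\[
|o_e|\le\frac{4}{b\Gamma}|\beta_e^TX|+C\vartheta\|X\| .
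\]
Thus $I_e=(1+\zeta_e)w_e\beta_e^TX\pm C\vartheta\|X\|$ with $|\zeta_e|\le32n_cn_g/b$.

Now put $\tilde X=X+\vartheta\mathsf M^{-1}\sum_\pi U_\pi\pi$. Then $\tilde X=X\pm C\vartheta\|X\|$ and $\sum_im_i\tilde X_i=0$. In $\mathsf M\dot{\tilde X}$, the conductances of terminal $\pi$ contribute $-\Gamma(\operatorname{diag}\pi-\pi\pi^T)X$. These terms restore exactly the conductances that we removed; this is Kron reduction \cite{DB}. Therefore
\[
\mathsf M\dot{\tilde X}=-\mathsf KX-\sum_eI_e\beta_e\pm C\vartheta\|X\| .
\]
For an inverse polynomial $\vartheta$, the function $\tilde X$ has all the required properties.
\end{proof}

\emph{Proof of Proposition~\ref{prop:real}.} Here $C$ denotes polynomial bounds in the size of the program, independent of $b$. Take $n_c=r+2$ core cells of mass $1$ if $r$ is even. If $r$ is odd, first add a register that no move or function involves. By \eqref{eq:prog}, with $\eps$ replaced by a polynomially smaller number, this extra coordinate stays bounded by the norm of the others: its decay rate is $1+\lambda$, and we may increase that rate as described at the end of the proof. It can then be omitted from $\xi$.

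Choose a vector $\phi$ with entries $1/\sqrt{n_c}$ and $-1/\sqrt{n_c}$, and a matrix $F$, such that $\phi$ and the columns of $F$ form an orthonormal basis of $\one^\perp$ on the core. The matrix
\[
\mathsf K_0=(1+\lambda)\big(I-\one\one^T/n_c\big)-\lambda\phi\phi^T
\]
is a Laplacian with all conductances at least $1/n_c$. It satisfies $\mathsf K_0\phi=\phi$ and $\mathsf K_0F=(1+\lambda)F$. For a small rational $\gamma=1/C$, put
\[
\theta_1=\gamma^2/b^2,\qquad\theta_2=\nu\gamma\theta_1,\qquad\mu=1/(\nu b^2).
\]
Add a cell of mass $\mu$ for each probe $j$. Define
\[
s=\phi^TX,\qquad Y=F^TX/\theta_1,\qquad\Pi_j=X_j/\theta_2 .
\]
Let $X^0=\phi+\theta_1Fy_0$ on the core and $X^0=0$ on the probes. With $\pi_0$ the uniform distribution on the core, the gates are as follows.
\begin{center}
\begin{tabular}{lll}
link & type & $\beta_e$\\\hline
$f\in\mM_d$ & light & $\gamma(\phi-Ff)$\\
$f\in\mM_a$ & heavy & $\gamma b^{-1/2}(\phi+Ff)$\\
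$(j,h)$ & light & $\pi_0+\gamma(\theta_1h_0\phi+Fh_1)-\be_j$\\
anchor $j$ & heavy & $\pi_0-\be_j$
\end{tabular}
\end{center}
For small $\gamma$, each $\beta_e$ has the form required by Lemma~\ref{lem:term}, with $\pi_e^-=\pi_0$ or $\pi_e^-=\be_j$.

To obtain $\mathsf K$, start from $\mathsf K_0-b^{-1}\sum_{f\in\mM_a}\beta_f\beta_f^T$. Then join each probe, with conductance $\mu\theta_2\sqrt{n_c}$, to one core cell at which $\phi$ is negative. For $b\ge C$, Lemma~\ref{lem:term} applies. We now compute the terms of \eqref{eq:coarse} in the coordinates $\xi$, up to errors $\pm(C/b)\|\xi\|$.

A light gate has $(1+\zeta_e)w_e=b^{-2}(\omega_e\pm C/b)$, and a heavy gate has $(1+\zeta_e)w_e=b^{-1}(1-u_e\pm C/b)$. Since $\sum_im_iX_i=0$, the core mean is $\pi_0^TX=-\mu\theta_2\sum_j\Pi_j/n_c$.
\begin{itemize}
\item The matrix $\mathsf K_0$ contributes $-s$ to $\dot s$ and $-(1+\lambda)Y$ to $\dot Y$.
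\item A move of the designer has $\beta_f^TX=\gamma(s-\theta_1f^TY)$ and $F^T\beta_f=-\gamma f$. It contributes $\omega_fsf$ to $\dot Y$.
\item A move of the adversary, combined with its correction in $\mathsf K$, adds $b^{-1}(u_f\pm C/b)\beta_f\beta_f^TX$. It contributes $u_fsf$ to $\dot Y$.
\item A gate $(j,h)$ has $\beta_e^TX=\pi_0^TX+\theta_2(h(s,Y)/\nu-\Pi_j)$. It contributes $\omega_{j,h}(h(s,Y)-\nu\Pi_j)$ to $\dot\Pi_j$, and at most $Cb^{-2}\|\xi\|$ to $\dot Y$.
\item An anchor contributes $-g_j\Pi_j$ to $\dot\Pi_j$, where $g_j=(1+\zeta_e)w_e/\mu$. This coefficient is zero if the anchor is broken and lies in $[\nu b/2,3\nu b]$ otherwise. The core mean adds at most $Cb\mu\|\xi\|\le(C/b)\|\xi\|$. An anchor does not affect $s$ or $Y$.
\item The fixed conductance of probe $j$ contributes $-s$ to $\dot\Pi_j$, and at most $C\mu\|\xi\|$ to $\dot Y$.
\end{itemize}
All contributions to $\dot s$ other than the first are at most $Cb^{-2}\|\xi\|$. Choose $b\ge C/\eps$. Then choose the first accuracy parameter of Lemma~\ref{lem:term} below $\eps\mu\theta_2/C$. This gives \eqref{eq:prog}.

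It remains to specify the rate of the extra register when $r$ is odd. The simplest choice avoids that register altogether by using unequal masses. Take $r+2$ core cells, give one of them mass $2$, and regard it as two unit cells, with equal entries of $\phi$, that always share one value. In the computation above, $n_c=r+3$, and $F$ spans the vectors orthogonal to $\one$ and $\phi$ that agree on this pair. That space has dimension $r$, and all the vectors used above agree on the pair. Merging the pair adds the corresponding masses, conductances, and entries of $\beta_e$, and it preserves the hypotheses of Lemma~\ref{lem:term} for large $b$. Projecting \eqref{eq:coarse} on $\phi$ and $F$ gives the same terms as before. We use this construction for odd $r$, so no extra coordinate occurs and the bound on it mentioned at the start is not needed.

Since $\sum_im_iX_i=0$, the norms of $\xi$ and $X$ agree up to a polynomial factor. For the second version, assign a leaf to each probe cell. Finally, take $N\ge1/\eps$ in Lemma~\ref{lem:cells} and multiply the initial state by $N$ to make it integral, rescaling $\xi$ accordingly. Properties (a)--(c) then hold with $\theta=N\theta_2$. \hfill$\blacksquare$

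\end{document}
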